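# Stochastic Descent Beyond All Orders

Claude

*Autonomous unpublished manuscript*

#### Abstract

We ask whether the small-learning-rate expansion of Stochastic Gradient Descent (SGD), known to every order, determines SGD's long-run test loss. We prove that it comes exponentially close: on analytic, strongly convex landscapes with bounded noise, a suitable truncation errs by $O(e^{-c/\eta})$. We then prove that in general it does not determine the loss. On a two-dimensional quadratic landscape, we construct two analytic test losses whose expansions agree to all orders but whose equilibrium means differ at every learning rate in $(0,1)$. So no summation method can always recover the mean. For one-dimensional mean estimation, we show that Borel summation succeeds for all bounded analytic test losses exactly when the noise is Gaussian. Borel summation can also fail when the test loss is the very loss that SGD descends.

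## 1 Introduction

Tenka [2020] expands SGD's expected test loss after $T$ steps at learning rate $\eta$ as a sum of diagrams, and controls two limits. At fixed $T$, the sum converges for $\eta$ of order $1/T$. At fixed order, near a minimum, the sum converges as $T\to\infty$.

We study the remaining limit, in which first $T$ and then the order tend to infinity. **Does the resulting series know the test loss?**

Physics suggests that it should. Perturbation series often diverge [Dyson, 1952], but for a single stable well, Borel summation typically restores the exact answer [Graffi et al., 1970]. For mean estimation, this is indeed so if we replace SGD by its stochastic differential equation (SDE). We show that it is false for SGD itself.

### 1.1 Example of an equilibrium expansion

Consider the MEAN ESTIMATION landscape $l_x(\theta)=|\theta|^2/2-x\cdot\theta$, with $\mathbb E x=0$. Put $q=1-\eta$. SGD maps $\theta$ to $q\theta+\eta x$, so in equilibrium $\theta=\eta\sum_{k\ge0}q^kx_k$ with i.i.d. $x_k$.

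**Example 1.** For a fair coin $x=\pm1$ and small $\xi\eta$,

$$\log\mathbb E\cos(\xi\theta)=-\frac{\xi^2\eta^2}{2(1-q^2)}-\frac{\xi^4\eta^4}{12(1-q^4)}-\cdots .$$

Gaussian noise would give only the first term. The $n$th cumulant brings poles at $q=e^{\pm2\pi i/n}$, that is, at $\eta\approx\mp2\pi i/n$. These resonances accumulate at the point about which we expand.

**Main Idea** (Informal). At a nearly imaginary learning rate, SGD is a weakly damped oscillator that coin flips can pump far from the minimum. There is then an analytic function, defined on a large disc, whose expectation rises by exactly $1$ per step. At a real, stable learning rate no such function exists. Cauchy's formula turns this discrepancy into a test loss that every order of perturbation theory misses.

### 1.2 Background, notation, and assumptions

SGD updates $\theta_{t+1}=\theta_t-\eta\nabla l_{x_t}(\theta_t)$ with i.i.d. data. We start at $\theta_0=0$, the minimizer of $l=\mathbb E l_x$, and write $H=\nabla\nabla l(0)$.

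We score weights by an analytic *test loss* $s$. When training and test data share a distribution, $s=l$. Under distribution shift, $s$ is another function. We write $\langle s\rangle_\eta=\lim_T\mathbb E s(\theta_T)$, and we call its asymptotic expansion $\sum_k a_k\eta^k$ as $\eta\downarrow0$ the *series of $s$*.

The series has *Borel transform* $B_s(t)=\sum_k a_kt^k/k!$. It is *Borel summable* if $B_s$ converges near $0$, continues analytically along $[0,\infty)$, and grows at most exponentially there. Its *Borel sum* is then $\eta^{-1}\int_0^\infty e^{-t/\eta}B_s(t)\,dt$.

Our general bound uses a quantitative form of the hypotheses of Tenka's Theorem 2.

**Assumption A.** There are $\mu>0$ and a closed ball $\mathcal B$ about $0$ such that, for all $x$, we have $\nabla\nabla l_x\succeq\mu I$ on $\mathcal B$ and $|\nabla l_x(0)|\le\mu\cdot\mathrm{radius}(\mathcal B)$. The functions $l_x$ and $s$ are holomorphic and uniformly bounded on one complex neighborhood of $\mathcal B$.

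This allows any dimension, and noise that is non-Gaussian and depends on $\theta$.

Tenka also *re-sums* diagrams by absorbing $H$ into their edges. The total $D_j(\eta,T)$ of the re-summed diagrams with $j$ edges is the coefficient of $z^j$ in $\mathbb E s(\theta_T)$ when SGD uses the gradients $H\theta+z(\nabla l_x-H\theta)$. We take this as the definition of $D_j$.

The constants $c,C>0$ may change from line to line.

### 1.3 Related work

Expansions of an invariant law in the step size go back to Talay and Tubaro [1990]; see also Debussche and Faou [2012]. For SGD, Dieuleveut et al. [2020] expand stationary moments, and Feng et al. [2020] give weak approximations that are uniform in time. Recent work treats stationary bias under shuffling [Emmanouilidis et al., 2026] and moment equations at finite step size [Schmid and Murray, 2026]. To our knowledge, these analyses, like Tenka's long-time theorem, work at a fixed order. They neither bound the growth of the constants with the order nor decide summability.

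Exponentially accurate truncation is classical for deterministic integrators [Benettin and Giorgilli, 1994, Hairer and Lubich, 1997]. Theorem 1 is a stochastic, infinite-time counterpart. Sokal [1980] gives the standard criterion for Borel summability.

We borrow several ideas. The expansion over noisy steps resembles the decomposition of Hoeffding [1948]. Lemma 2 is Ostrowski's overconvergence argument. The contour integral behind Theorem 2 is a Cauchy–Heine transform [Balser, 2000]. Example 1's equilibrium is a Bernoulli convolution, studied at complex parameters by Solomyak and Xu [2003]. The homogeneous version of our Key Lemma's equation is, for real parameters, a case of the archetypal equation of Bogachev et al. [2015].

## 2 Theory of SGD's equilibrium series

### 2.1 Main results

**Theorem 1** (The Series Sees All but $e^{-c/\eta}$). *Under Assumption A, there is $C$ such that $|a_k|\le(Ck)^k$ for $k\ge1$. Moreover, whenever $d\ge1$ and $0<\eta\le1/(Cd)$,*

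$$\Big|\langle s\rangle_\eta-\sum_{k<d}a_k\eta^k\Big|\le(Cd\eta)^d,\qquad \sup_{T\le\infty}\Big|\mathbb E s(\theta_T)-\sum_{j<4d}D_j(\eta,T)\Big|\le(Cd\eta)^d .$$

*Taking $d=\lfloor1/(eC\eta)\rfloor$ makes both errors $O(e^{-c/\eta})$.*

One might hope that a better way of summing would remove the exponentially small error. Our main result rules out any universal such method.

**Theorem 2** (An Invisible Test Loss). *Consider MEAN ESTIMATION with $\theta=(u,v)\in\mathbb R^2$, where $x$ consists of a fair $\pm1$ coin and an independent standard Gaussian. For every $R\ge2$ there is a bounded holomorphic function $s$ on $\{|u|<R,\ |\mathrm{Im}\,v|<R\}$, real at real points, such that*

$$\langle s\rangle_\eta=e^{-A/\eta}\,y(\eta)\qquad\text{for all }0<\eta<1 .$$

*Here $A>0$, and $y$ is positive and analytic on $[0,1]$. In particular, the series of $s$ is identically zero.*

SGD stays in $[-1,1]\times\mathbb R$, so $s$ is analytic arbitrarily far beyond the weights that SGD can visit. The landscape is quadratic, so the effect does not come from tunneling to another minimum.

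### 2.2 Insights from complex learning rates

#### 2.2.1 No rule recovers the test loss from its series

The function $s$ of Theorem 2 has bounded Hessian on $[-1,1]\times\mathbb R$, by Cauchy's estimates. This gives:

**Corollary 1.** *For small $\epsilon>0$, the test losses $l$ and $l+\epsilon s$ are analytic and strongly convex on $[-1,1]\times\mathbb R$. They have the same series, yet their equilibrium means differ at every $\eta\in(0,1)$. Hence no function of $\eta$ and $(a_k)_{k\ge0}$ returns the correct mean for both.*

#### 2.2.2 Borel summability characterizes Gaussian noise

For Borel's method, one dimension and one explicit family of test losses suffice. Define

$$s_\beta(\theta)=\sum_{j\ge1}e^{-j!}\cos(j!\,\theta+\beta).$$

These functions are periodic, and holomorphic on $|\mathrm{Im}\,\theta|<1$.

**Theorem 3.** *Consider one-dimensional MEAN ESTIMATION with nonconstant noise such that $\mathbb E e^{px}<\infty$ for all real $p$.*

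*(a) If $x$ is Gaussian, then the series of every bounded real-analytic $s:\mathbb R\to\mathbb R$ is Borel summable to $\langle s\rangle_\eta$. The same holds for the SDE, whatever the law of $x$.*

*(b) If $x$ is not Gaussian, then for all $\beta$, with at most one exception modulo $\pi$, the transform $B_{s_\beta}$ converges near $0$ and has a singularity on the positive real axis. For symmetric $x$, this holds at $\beta=0$.*

Applied to a coin, part (b) gives $\limsup_k|a_k|^{1/k}/k>0$ under Assumption A. So the growth rate in Theorem 1 is sharp.

#### 2.2.3 Re-summing helps only when the noise is weak

The terms $D_j$ keep their exact dependence on $\eta$, so Corollary 1 does not apply to them. But their sum can diverge, and shrinking $\eta$ does not repair it.

**Proposition 1.** *Let $l_x(\theta)=\theta^2/2+\theta^4/4-x\theta$ with $x=\pm\sigma$ equally likely, and let $s=l$. For every sufficiently small $\eta>0$, the sum $\sum_jD_j(\eta,\infty)$ converges to $\langle l\rangle_\eta$ if $\sigma^2\le4/27$, and diverges otherwise.*

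## 3 Applying the theory

### 3.1 When the test loss is the landscape itself

Theorems 2 and 3 choose $s$ separately from $l$. When $s=l$, changing the test loss also changes the dynamics. Borel summation still fails.

**Theorem 4.** *Let $l_x(\theta)=\theta^2/2+\epsilon s_0(\theta)-x\theta$ with $x=\pm1/8$ equally likely. Call $\epsilon$ good if the series of $l$ has a Borel sum equal to $\langle l\rangle_\eta$ for all small $\eta>0$. There is $c>0$ such that the good $\epsilon\in[-\delta,\delta]$ lie in a set of measure $O(\delta^{1+c})$ as $\delta\to0$.*

So Borel summation fails for a fraction of these landscapes that tends to one, although they all satisfy Assumption A for small $\epsilon$.

### 3.2 Conclusion

SGD's equilibrium series is **exponentially accurate**, but it **need not determine the test loss**. For one-dimensional mean estimation, **every light-tailed non-Gaussian noise obstructs Borel summation**. An SDE model therefore alters the kind of series one obtains, as well as its coefficients.

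Our results have two limitations. Theorem 2 uses one Gaussian coordinate, so its landscape lies outside Assumption A. For $s=l$, we prove only that Borel summation is undefined or wrong, and we do not exclude every other method.

## Broader impacts

This work is theoretical, and we ran no experiments. Theorem 1 supports the use of perturbative predictions at small learning rates. The effects that they miss are exponentially small, and we do not claim that these affect ordinary training.

## Organization of the appendices

Appendix A explains how to calculate at complex learning rates. Appendix B proves a key lemma and our results, then poses two questions.

## A How to calculate at complex learning rates

Consider one-dimensional MEAN ESTIMATION. Let $M(p)=\mathbb Ee^{px}$ be entire, and write $\log M(p)=\sum_{n\ge2}c_np^n$ near $0$. For complex $\eta$ with $|q|<1$,

$$F(\lambda,\eta):=\mathbb Ee^{\lambda\theta}=\prod_{k\ge0}M(\lambda\eta q^k),\qquad \log F=\sum_{n\ge2}\frac{c_n(\lambda\eta)^n}{1-q^n}\ \text{ for small }\lambda. \tag{1}$$

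So each moment $m_n(\eta)=\mathbb E\theta^n$ is rational in $\eta$, has no poles in $|q|<1$, and vanishes to order at least $n/2$ at $\eta=0$. If $s$ has bounded derivatives, Taylor's theorem gives

$$a_k=\sum_{n\le2k}\frac{s^{(n)}(0)}{n!}\,[\eta^k]m_n .$$

With $w=1/\eta$, we have $1-|q|^2=|\eta|^2(2\,\mathrm{Re}\,w-1)$. So the stable rates form the half-plane $\mathrm{Re}\,w>1/2$.

**Lemma 1** (Pumping). *If $|\eta|\le1$ and $|q|<1$, then $1-|q|\le\mathrm{Re}\,\eta$, and for all $p\in\mathbb C$,*

$$\sum_{k\ge0}|\mathrm{Re}(pq^k)|\ge\frac{|p|}2\Big(\frac1{1-|q|}-\frac1{|\eta|}\Big).$$

*Proof.* The first claim follows from $|q|\ge\mathrm{Re}\,q$. For the second, use $|\cos\gamma|\ge(1+\cos2\gamma)/2$ and sum two geometric series. The oscillating series has modulus $1/|1-|q|e^{2i\arg q}|$. This is at most $1/|1-q|$ because $|\arg q|\le\pi/2$. □

**Lemma 2** (Overconvergence). *Let $g_j$ be holomorphic on a domain $U$ containing a disc $D$. Suppose that $|g_j|\le Ce^{-j!/2}$ on $D$, and that $|g_j|\le e^{C_Kj!}$ on each compact $K\subset U$. If $\sum_j g_j$ extends holomorphically from $D$ to $U$, then $g_j\to0$ uniformly on compact subsets of $U$.*

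*Proof.* Fix $K$. The two-constants theorem [Ransford, 1995] provides a compact $K'\subset U$ and $\vartheta\in(0,1)$ such that every holomorphic $g$ on $U$ satisfies

$$\sup_K|g|\le(\sup_D|g|)^\vartheta(\sup_{K'}|g|)^{1-\vartheta}.$$

Apply this to the extension minus $\sum_{i\le j}g_i$. That difference is $O(e^{-(j+1)!/2})$ on $D$ and at most $e^{Cj!}$ on $K'$. Hence it tends to $0$ on $K$. Subtracting consecutive differences gives the claim. □

## B Proofs and future topics

### B.1 A key lemma

One step of coin-flip SGD at learning rate $\zeta$ acts on functions by

$$P_\zeta f(u)=\tfrac12f((1-\zeta)u+\zeta)+\tfrac12f((1-\zeta)u-\zeta).$$

Fix $R\ge2$. Put $R'=2R+3$, and define $\varphi\in(0,\pi/2)$ by $\cos\varphi=1/(4R'+2)$. Let $\Delta(\zeta)=\big||1-\zeta|-1\big|$.

**Key Lemma.** *Suppose that either (i) $\arg\zeta=\pm\varphi$ and $|1-\zeta|<1$, or (ii) $1<|1-\zeta|\le3/2$. Then there is a holomorphic $f_\zeta$ on $|u|<R'$, depending measurably on $\zeta$, such that*

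$$P_\zeta f_\zeta-f_\zeta=1\ \text{ on }|u|<R,\qquad |f_\zeta|\le e^{C/\Delta(\zeta)}\ \text{ on }|u|<R'.$$

*The constant $C$ depends only on $R$.*

*Proof.* In this proof $q=1-\zeta$. Note that $\Delta\le|\zeta|$ and $P_\zeta e^{pu/\zeta}=\cosh(p)\,e^{pqu/\zeta}$.

**Case (i).** Choose an angle $\gamma$. For $k\in\mathbb Z$, put

$$p_k=e^{i\gamma}q^{-k},\qquad \chi_k(u)=\frac{e^{p_ku/\zeta}}{\prod_{j\le k}\cosh p_j},\qquad f=\sum_{k\le0}(\chi_k-1)+\sum_{k>0}\chi_k .$$

Then $P_\zeta\chi_k=\chi_{k-1}$. If both sums converge uniformly on $|u|<R'$, we may telescope:

$$P_\zeta f-f=\sum_k(\chi_{k-1}-\chi_k)=\lim_{k\to-\infty}\chi_k-\lim_{k\to\infty}\chi_k=1 .$$

It remains to bound the sums. For $|p|\le1$ we have $|\log\cosh p|\le|p|^2$. So for $k\le0$ we have $|\log\chi_k|\le(R'+1)|p_k|/\Delta$, and hence $|\chi_k-1|\le|p_k|e^{(R'+1)/\Delta}$. These terms total at most $e^{C/\Delta}$.

For $j>0$, let $\gamma_j=\arg p_j$. Since $|p_j|\ge1$,

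$$|\cosh p_j|\ge\sinh|\mathrm{Re}\,p_j|\ge\tfrac14e^{|\mathrm{Re}\,p_j|}|\cos\gamma_j| .$$

The sum $\sum_{j>0}|p_j|^{-1/2}\log(4/|\cos\gamma_j|)$, averaged over $\gamma$, equals $\log8\cdot\sum_{j>0}|q|^{j/2}\le2\log8/\Delta$. By Markov's inequality, it is at most $9/\Delta$ for at least half of all angles $\gamma$. For these angles and $k>0$,

$$\sum_{j\le k}\log|\cosh p_j|\ge\sum_{j\le k}|\mathrm{Re}\,p_j|-\frac{2+9|p_k|^{1/2}}\Delta .$$

Apply Lemma 1, which also gives $1/|\zeta|\le\cos\varphi/\Delta$. We obtain

$$\Delta\log|\chi_k|\le(R'+\tfrac12)\cos\varphi\,|p_k|-\tfrac12|p_k|+11|p_k|^{1/2}\le C-\tfrac18|p_k| .$$

Since $\sum_{k>0}e^{-|p_k|/(8\Delta)}\le\sum_{k>0}8\Delta/|p_k|\le8$, these terms also total at most $e^{C/\Delta}$. Let $f_\zeta$ be the average of $f$ over the angles just described.

**Case (ii).** Here we start from a zero of $\cosh$. For $k\ge0$, put

$$p_k=\tfrac{i\pi}2q^{-k},\qquad \chi_k(u)=e^{p_ku/\zeta}\prod_{j>k}\cosh p_j,\qquad f_\zeta=\sum_{k\ge0}(1-\chi_k).$$

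From $|\cosh p-1|\le e^{|p|}-1$ we get $|\chi_k-1|\le e^{(R'+1)|p_k|/\Delta}-1$. These terms total at most $e^{C/\Delta}$. Also $P_\zeta\chi_0=0$, and $P_\zeta\chi_k=\chi_{k-1}$ for $k\ge1$. So $P_\zeta f_\zeta-f_\zeta=\lim_k\chi_k=1$. □

### B.2 From the key lemma to Theorem 2

**A contour.** The rays $\arg\zeta=\pm\varphi$ meet the circle $|1-\zeta|=1$ at $\zeta_0=0$ and at $\zeta_\pm=2\cos\varphi\,e^{\pm i\varphi}$. The circle's tangent at $\zeta_+$ has direction $2\varphi-\pi/2$. Choose $\psi$ strictly between this angle and $\varphi$.

Draw the segment from $0$ to $\zeta_+$, followed by the ray from $\zeta_+$ in direction $\psi$. Let $\Omega$ be the part of the disc $|1-\zeta|<3/2$ lying between this broken line and its mirror image in the real axis.

The region $\Omega$ is convex, contains $(0,1)$, and has corners of angle less than $\pi$ at $\zeta_0,\zeta_\pm$. Its boundary meets the circle only at these three points, and is not tangent to it there. Hence $\Delta(\zeta)\ge c\min_j|\zeta-\zeta_j|$ on $\partial\Omega$. The Key Lemma applies at every other boundary point.

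Let $n_j$ be the unit inward bisector at $\zeta_j$, so that $n_0=1$. Define

$$Y(\zeta)=\exp\Big(-A\sum_{j\in\{0,+,-\}}\frac{n_j}{\zeta-\zeta_j}\Big).$$

Because the corner angles are less than $\pi$, we have $\mathrm{Re}\,[n_j/(\zeta-\zeta_j)]\ge c/|\zeta-\zeta_j|$ on $\overline\Omega\setminus\{\zeta_j\}$. So $Y$ extends continuously to $\overline\Omega$. For large $A$, we have $|Y(\zeta)f_\zeta|\le1$ along $\partial\Omega$. By mirror symmetry, $Y(\eta)=e^{-A/\eta}y(\eta)$ with $y$ positive and analytic on $[0,1]$.

**A test loss that depends on $\eta$.** For $|u|<R$ and $|1-\eta|\le2$, put

$$\tilde s(u,\eta)=\frac1{2\pi i}\oint_{\partial\Omega}Y(\zeta)\,\frac{P_\zeta f_\zeta(u)-P_\eta f_\zeta(u)}{\zeta-\eta}\,d\zeta .$$

Every argument of $f_\zeta$ has modulus less than $R'$. The singularity at $\eta=\zeta$ is removable. The integrand has modulus at most $4$ when $|1-\eta|=2$, and hence throughout the disc by the maximum principle. So $\tilde s$ is bounded and holomorphic, including at $\eta=0$.

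Now let $\eta\in(0,1)$, and draw $u\in[-1,1]$ from its equilibrium law at rate $\eta$. Stationarity gives $\mathbb EP_\eta f_\zeta=\mathbb Ef_\zeta$. The Key Lemma gives $\mathbb EP_\zeta f_\zeta=\mathbb Ef_\zeta+1$. Therefore

$$\mathbb E\,\tilde s(u,\eta)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{Y(\zeta)}{\zeta-\eta}\,d\zeta=Y(\eta). \tag{2}$$

**Reading $\eta$ from the second weight.** In equilibrium, $v$ is independent of $u$ and Gaussian with variance $\nu=\eta/(2-\eta)$. Note that $1-\eta=(1-\nu)/(1+\nu)$.

For $|z|=2$, let $a=(z-1)/(z+1)$, so that $\mathrm{Re}\,a\ge1/3$. Define

$$k(z,v)=\frac1{z+1}\Big(1+(1-a)\int_0^\infty re^{-ar^2/2}\cos(rv)\,dr\Big).$$

This is entire in $v$ and bounded on horizontal strips, uniformly in $z$. Since $\mathbb E\cos(rv)=e^{-\nu r^2/2}$,

$$\mathbb E\,k(z,v)=\frac1{z+1}\cdot\frac{1+\nu}{a+\nu}=\frac1{z-(1-\eta)} .$$

Finally, set

$$s(u,v)=\frac1{2\pi i}\oint_{|z|=2}\tilde s(u,1-z)\,k(z,v)\,dz .$$

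This function does not depend on $\eta$. It is bounded and holomorphic on the required domain. By Cauchy's formula, its mean over $v$ is $\tilde s(u,\eta)$. So (2) gives $\langle s\rangle_\eta=Y(\eta)$. Averaging $s(u,v)$ with $\overline{s(\bar u,\bar v)}$ makes it real at real points without changing its mean. □

### B.3 Theorem 1

We assume throughout that $d\eta$ is below a small constant.

**Step 1: expanding in the noise.** Fix $T<\infty$, and index the updates by their age $t$, with $t=0$ the most recent. Let $g_x=\nabla l_x-\nabla l$. Run SGD with gradient $\nabla l+\epsilon_tg_{x_t}$ at age $t$, and call the expected test loss $\Phi((\epsilon_t))$. When all $\epsilon_t\in[0,1]$, each update maps $\mathcal B$ into itself with Lipschitz constant $1-\eta\mu$. In particular, $\langle s\rangle_\eta$ exists.

Write evaluation at $\epsilon_t=1$ as evaluation at $\epsilon_t=0$ plus a difference. Expand $\Phi(1,\dots,1)$ in this way in order of increasing age, stopping in each term at the $d$th difference.

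We obtain one term for each set $S$ of at most $d$ ages. It is the mixed difference of $\Phi$ in the variables $(\epsilon_t)_{t\in S}$, with the other variables frozen. The frozen values are $0$, except that when $|S|=d$ they are $1$ at ages beyond $\max S$.

Group the ages into windows of length $\lceil1/\eta\rceil$, numbered from $0$. For nonempty $S$, let $n_i$ count its elements in window $i$, and let $W$ be the oldest occupied window. For $t\in S$ in window $i$, allow complex values $|\epsilon_t|\le c/(\eta n_i)$.

The resulting kicks total $O(c)$ per window. On a small convex complex neighborhood of $\mathcal B$, the unkicked updates have Lipschitz constant $1-\eta\mu/2$. So for small $c$, the trajectory stays within $O(c)$ of a real one, and each full window contracts by $e^{-\mu/2+O(c)}\le e^{-\mu/4}$. Thus $\Phi$ is holomorphic on this polydisc, and resetting $\epsilon_{\max S}$ to $0$ changes it by at most $Ce^{-\mu W/4}$.

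The mixed difference is the sum of the Taylor coefficients in which every $\epsilon_t$, $t\in S$, occurs. A coefficient vanishes if some $\epsilon_t$ has exponent exactly $1$, because $x_t$ is independent of the other data and $\mathbb Eg_x=0$. So if $|S|=j$, only total degrees $n\ge2j$ occur. By Cauchy's estimates, the degree-$n$ coefficients have total modulus at most

$$C\,2^ne^{-\mu W/4}(\eta d/c)^{n-2j}\prod_i(\eta n_i/c)^{2n_i}.$$

At most $\prod_i(2e/(\eta n_i))^{n_i}$ sets $S$ have given counts $(n_i)$, where products run over occupied windows. At most $\binom{W+j}j$ count vectors have given $W$, and $\sum_W\binom{W+j}je^{-\mu W/4}\le C^j$. Summing over $S$ and over $j\le\min(d,n/2)$, the degree-$n$ coefficients total at most

$$\sum_jC^n(\eta d)^{n-j}\le (C\eta d)^{n/2}. \tag{3}$$

Let $f_n(\eta,T)=[\epsilon^n]\Phi(\epsilon,\dots,\epsilon)$. For $n<2d$, the degree-$n$ terms above all have $|S|<d$, so they sum to exactly $f_n$. Summing (3) over $n\ge2d$ gives, uniformly in $T$,

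$$\Big|\mathbb Es(\theta_T)-\sum_{n<2d}f_n(\eta,T)\Big|\le(Cd\eta)^d. \tag{4}$$

**Step 2: expanding in $\eta$.** Write $\Gamma=\nabla l-H\theta$. Use coordinates in which $H$ is diagonal with eigenvalues $h=(h_i)$. Fix $n\ge1$, and work with power series in $(\theta,\epsilon)$ modulo total degree above $n$. Give them the submultiplicative norm

$$\Big\|\sum b_{\alpha m}\theta^\alpha\epsilon^m\Big\|=\sum|b_{\alpha m}|r^{|\alpha|+2m},$$

with $r$ small and fixed. For $|z|\le1$, define

$$P\phi(\theta,\epsilon)=\mathbb E\,\phi\big(\theta-\eta H\theta-\eta z(\Gamma+\epsilon g_x)(\theta),\ \epsilon\big).$$

Each component of $\Gamma+\epsilon g_x$ has norm $O(r^2)$. So for complex $|\eta|\le c/n$ and $\alpha\neq0$, expanding the product gives

$$P\theta^\alpha=(1-\eta\,\alpha\cdot h)\theta^\alpha+\eta e_\alpha,\qquad\|e_\alpha\|\le C(r+c)|\alpha|r^{|\alpha|}\le\tfrac12(\alpha\cdot h)r^{|\alpha|}.$$

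Here $e_\alpha$ is polynomial in $\eta$ and $z$, and $r,c$ are small and independent of $n$.

Define a linear map $Q$ by $Q\epsilon^m=\epsilon^m$ and $Q(\theta^\alpha\epsilon^m)=e_\alpha\epsilon^m/(\alpha\cdot h)$. It shrinks each $\theta$-dependent monomial's norm by at least half. So $Q^k$ converges to a projection $\Pi$ onto the polynomials in $\epsilon$. This projection is holomorphic in $\eta$ and has norm at most $1$. The identity $\Pi Q=\Pi$ implies $\Pi P=\Pi$.

For real $\eta>0$, the $\theta$-dependent part of $P^Ts$ has norm at most $(1-\eta\mu/2)^T\|s\|$. Hence $P^Ts\to\Pi s$. Taking $z=1$, we find that $f_n(\eta,\infty)=[\epsilon^n]\Pi s$ extends holomorphically to $|\eta|\le c/n$, with modulus at most $C^n$. By (3), it vanishes to order at least $n/2$ at $0$.

Put $a_k=\sum_{n\le2k}[\eta^k]f_n(\eta,\infty)$. Cauchy's estimates give $|a_k|\le(Ck)^k$. They also bound the sum, over $n<2d$, of the order-$d$ Taylor remainders of the $f_n$ by $(Cd\eta)^d$. With (4), this proves the first inequality.

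**Step 3: counting edges.** Let $f_n(z)=[\epsilon^n](P^Ts)(0,\epsilon)$, so that $D_j=\sum_n[z^j]f_n(z)$. In forward time,

$$\theta_t=-\eta z\sum_{t'<t}(I-\eta H)^{t-t'-1}(\Gamma+\epsilon g_{x_{t'}})(\theta_{t'}).$$

Iterating this identity produces rooted trees with one factor of $z$ per non-root node. A tree of order $\epsilon^n$, $n\ge1$, has $n$ nodes of type $g$. It has fewer than $n$ nodes of type $\Gamma$, since each of those has at least two children. So $f_n(z)$ involves only the powers $z^n,\dots,z^{2n-1}$.

When all frozen values in Step 1 are $0$, the trajectory stays near $0$, where $\nabla\Gamma$ is small. The argument for (3) then applies to every complex $|z|\le1$. Using it with $2d$ in place of $d$ gives $|f_n(z)|\le(C\eta d)^{n/2}$ for $1\le n<4d$. Consequently,

$$\Big|\sum_{j<4d}D_j-\sum_{n<2d}f_n(1)\Big|\le\sum_{2d\le n<4d}\ \sum_{j<4d}\big|[z^j]f_n\big|\le(Cd\eta)^d .$$

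With (4), this proves the second inequality for finite $T$. Step 2 lets us pass to $T=\infty$. □

### B.4 Theorem 3

**Part (a).** Let $\sigma^2=\mathbb Ex^2$ and $w=1/\eta$. Define

$$b(t)=\frac1\pi\int_0^\pi s(\sigma\sqrt t\cos\gamma)\,d\gamma .$$

This function is bounded and analytic on $[0,\infty)$. By polar coordinates in the plane, a centered Gaussian of variance $\sigma^2/(2w)$ gives $s$ the mean $w\int_0^\infty e^{-wt}b(t)\,dt$. That Gaussian is the equilibrium of the SDE $d\theta=-\theta\,d\tau+\sigma\sqrt\eta\,dW_\tau$.

For SGD with Gaussian noise, replace $w$ by $w-1/2$. The mean then equals $w\int_0^\infty e^{-wt}B(t)\,dt$, where

$$B(t)=e^{t/2}b(t)-\frac12\int_0^te^{\tau/2}b(\tau)\,d\tau .$$

Watson's lemma identifies $b$ and $B$ as the respective Borel transforms.

**Part (b).** Put $\xi_j=j!$ and $s=\sum_je^{-\xi_j}e^{i\xi_j\theta}$. We show that $B_s$ converges near $0$, and that if it continues along $[0,\infty)$ then $x$ is Gaussian. This suffices, because $s$ is a linear combination of any two $s_\beta$ with phases distinct modulo $\pi$. For symmetric noise, $s_{\pi/2}$ has zero series, so it is the exception.

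*Step 1: single frequencies.* For $|\eta|\le c/n$ and $1\le k\le n$, we have $|1-q^k|\ge k|\eta|/2$. Majorizing the first $n$ terms of (1) at $|\lambda|=n$ gives

$$|m_n(\eta)|\le n!\,n^{-n}\exp\Big(n\sum_{k\ge2}|c_k|c^{k-1}\Big)\le C^n .$$

Since $m_n$ vanishes to order at least $n/2$, its Borel transform is entire and obeys

$$|B_{\theta^n}(t)|\le C^n\min(1,|t|)^{n/2}e^{Cn|t|}.$$

Hence the Borel transform $B^\xi=\sum_n(i\xi)^nB_{\theta^n}/n!$ of $e^{i\xi\theta}$ is entire, with

$$|B^\xi(t)|\le\exp\big(C\xi\min(1,|t|)^{1/2}e^{C|t|}\big).$$

So $B_s=\sum_je^{-\xi_j}B^{\xi_j}$ converges near $0$. Suppose that it continues along $[0,\infty)$. By Lemma 2, for each $t_0$ and all large $j$,

$$|B^{\xi_j}(t)|\le e^{\xi_j}\qquad(0\le t\le t_0). \tag{5}$$

*Step 2: returning to the learning rate.* Fix $\omega$ with $\mathrm{Re}\,\omega>0$, and put $2a=\mathrm{Re}(1/\omega)$. On $|p|\le2/a$ we have $\log|M(p)|\le C|p|^2$. So for $|\lambda|\le2\xi$ and $\mathrm{Re}\,w\ge a\xi\ge1$,

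$$\log|F(\lambda,1/w)|\le\frac{C|\lambda|^2}{2\,\mathrm{Re}\,w-1}\le C_a\xi .$$

By Cauchy's estimates, $\sum_n(i\xi)^nm_n/n!$ converges uniformly on this half-plane. Each rational function $m_n(1/w)/w$ is the Laplace transform of $B_{\theta^n}$. Plancherel's theorem on the line $\mathrm{Re}\,w=a\xi$ therefore gives

$$\|e^{-a\xi t}B^\xi\|_{L^2(0,\infty)}\le e^{C_a\xi},\qquad F(i\xi,1/w)=w\int_0^\infty e^{-wt}B^\xi(t)\,dt\quad(\mathrm{Re}\,w>a\xi).$$

Take $\xi=\xi_j$ and $w=\xi/\omega$, and split the integral at $t_0=C_a/a$. Bound the first part by (5). The second part is at most $1$ by Cauchy–Schwarz. Thus $|F(i\xi,\omega/\xi)|\le C\xi e^{\xi}$.

By (1), $\xi^{-1}\log|F(i\xi,\omega/\xi)|$ is asymptotically a Riemann sum for

$$\Psi(\omega)=\int_0^\infty\log|M(i\omega e^{-\omega\tau})|\,d\tau .$$

It converges to this integral whenever the spiral $i\omega e^{-\omega\tau}$ avoids the zeros of $M$. The tails are dominated because $\log M(p)=O(p^2)$. Hence

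$$\Psi(\omega)\le1\quad\text{for every such }\omega. \tag{6}$$

*Step 3: $M$ has no zeros.* Otherwise, choose $\varrho$ so that $M$ has zeros $p_1,\dots,p_m$ in $|p|<\varrho$, with $m\ge1$, and none on $|p|=\varrho$. On the closed disc, write $M=e^{K}\prod_j(1-p/p_j)$ with $K$ holomorphic and $K(0)=0$.

Take $\omega=\varrho e^{i\gamma}$ with $\gamma\uparrow\pi/2$. The spiral meets $p_j$ only if

$$\frac\pi2+\gamma-\tan\gamma\cdot\log\frac{\varrho}{|p_j|}\equiv\arg p_j\pmod{2\pi},$$

and we avoid these discrete values of $\gamma$. The factor $e^K$ contributes $\mathrm{Re}\big[\omega^{-1}\int_0^{i\omega}K(p)\,dp/p\big]=O(1)$ to $\Psi$.

For the factor $1-p/p_j$, split the spiral where $|p|=|p_j|$. On the outer part, use

$$\log|1-p/p_j|=\log|p/p_j|+\log|1-p_j/p| .$$

Integrating power series term by term bounds the inner part and the last term above by $C\sum_n1/(\varrho n^2)$. The remaining term is linear in $\tau$. Integrating it gives

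$$\Psi(\omega)=\frac{\sum_j\log^2(\varrho/|p_j|)}{2\varrho\cos\gamma}+O(1)\longrightarrow\infty .$$

This contradicts (6).

*Step 4: $\log M$ is quadratic.* Now $\log M$ is entire. So is $V(p)=\sum_{n\ge1}v_np^n$, where $v_n=c_{n+1}/(n+1)$ is real. Direct integration gives $\Psi(\omega)=-\mathrm{Im}\,V(i\omega)$. By (6), $1+\mathrm{Im}\,V\ge0$ on the upper half-plane.

We finish with the classical argument for such functions. For $n\ge2$, integrate $1+\mathrm{Im}\,V(re^{i\gamma})$ over $(0,\pi)$ against $n\sin\gamma\pm\sin n\gamma\ge0$. This gives $|v_n|r^n\le nv_1r+O(1)$ for all $r$, so $v_n=0$. Hence $x$ is Gaussian. □

### B.5 Proposition 1

Replace $z$ by $-z$ and $x$ by $-x$. The update that defines $D_j$ becomes

$$\theta\mapsto q\theta+\eta z(x+\theta^3).$$

Now $\theta_T$ is a polynomial in $z$ and the age-indexed data. Its coefficients are nonnegative and increase with $T$. The data's mixed moments are also nonnegative. So $(-1)^jD_j(\eta,T)$ is nonnegative and increases with $T$.

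For $z>0$, let $y_T$ be the trajectory in which every $x_t=\sigma$. Then

$$2^{-T}l(y_T)\le\sum_j|D_j(\eta,T)|z^j\le l(y_T).$$

The sequence $y_T$ is bounded exactly when $y=z(\sigma+y^3)$ has a positive root, that is, when $z^3\sigma^2\le4/27$. Otherwise it grows doubly exponentially.

If $\sigma^2\le4/27$, take $z=1$ and apply dominated convergence as $T\to\infty$. If not, some $z<1$ has $z^3\sigma^2>4/27$. Then $\sum_j|D_j(\eta,\infty)|z^j=\infty$, so the terms $D_j(\eta,\infty)$ are unbounded. □

### B.6 Theorem 4

Write $L(\epsilon,\eta)=\langle l\rangle_\eta$ and $\sigma=1/8$. Fix $0<r\le1/10$.

**Step 1: joint analyticity.** On $|\eta-r|\le r/2$ we have $|q|\le1-|\eta|/2$. Choose $\epsilon_0$ so that $\epsilon_0|s_0'|$ and $\epsilon_0|s_0''|$ are at most $1/8$ on $|\theta|\le1/2$. For complex $|\epsilon|\le\epsilon_0$, each update is then a contraction of this disc into itself. So $L$ is jointly holomorphic and bounded, and

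$$L(\epsilon,\eta)=\sum_kb_k(\epsilon)\Big(\frac{\eta-r}r\Big)^k,\qquad|b_k(\epsilon)|\le C2^k .$$

**Step 2: the linear response.** Stationarity of $\theta^2$ gives

$$(1-q^2)\langle\theta^2\rangle=\eta^2\sigma^2-2q\eta\epsilon\langle\theta s_0'\rangle+O(\epsilon^2).$$

Put $G(\xi)=\prod_{k\ge0}\cos(\sigma\xi\eta q^k)$. It follows that

$$\partial_\epsilon L(0,\eta)=\sum_je^{-j!}\Big[G-\frac q{1+q}\,\xi G'\Big]_{\xi=j!}. \tag{7}$$

At $\epsilon=0$ we have $|\theta|\le\sigma|\eta|/(1-|q|)$. This is at most $1/4$ on $|\eta-r|\le r/2$, and is bounded on the disc $U=\{|\eta-r|<0.999r\}$. So the terms of (7) satisfy the bounds of Lemma 2 on $U$.

The disc $U$ contains an open set on which $\mathrm{Re}\,\eta<|\eta|/17$. Choose $\eta$ there with $\arg q\in\pi\mathbb Q$ and $\arg\eta\notin\pi\mathbb Q$. Lemma 1 gives

$$\kappa:=\sigma\sum_k|\mathrm{Im}(\eta q^k)|\ge\frac\sigma2\Big(\frac{|\eta|}{\mathrm{Re}\,\eta}-1\Big)>1 .$$

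The points $\eta q^k$ lie on finitely many nonreal rays. On these rays $|\cos z|\ge ce^{|\mathrm{Im}\,z|}$, while $\tan z$ is bounded and tends to $i\,\mathrm{sgn}(\mathrm{Im}\,z)$.

Only $O(\log\xi)$ factors of $G$ have argument of modulus above $1$, and the others contribute $O(1)$ to $\log|G|$. So $\log|G|\ge\kappa\xi-O(\log\xi)$. Dominated convergence gives $\mathrm{Re}(G'/G)\to\kappa$.

Thus the terms of (7) are unbounded at this $\eta$. By Lemma 2, $\partial_\epsilon L(0,\cdot)$ does not extend to $U$. Equivalently, its radius of convergence at $r$ is less than $0.999r$, so

$$\limsup_k|b_k'(0)|^{1/k}>1.001. \tag{8}$$

**Step 3: from the derivative to most $\epsilon$.** Rescale $\epsilon$ so that $\epsilon_0=1$, and let $\delta<1/4$. For an integer $n$, consider the compact set

$$E=\{\epsilon\in[-\delta,\delta]:|b_k(\epsilon)|\le n\cdot1.0005^k\text{ for all }k\}.$$

Suppose that its measure $|E|$ is positive. Define the potential

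$$\mathcal U(\epsilon)=\frac1{|E|}\int_E\log\Big|\frac{1-\epsilon y}{\epsilon-y}\Big|\,dy .$$

It is continuous on the closed unit disc, harmonic off $E$, and zero on the unit circle. It is at most $\log(4e/|E|)$ throughout the disc, and at least $\log(1/(4\delta))$ on $|\epsilon|\le\delta$.

Compare $\log|b_k|$ with an affine function of $\mathcal U$ by the maximum principle. For large $k$ and $|\epsilon|\le\delta$, this gives

$$|b_k(\epsilon)|\le(n\cdot1.0005^k)^\vartheta(C2^k)^{1-\vartheta},\qquad\vartheta=\frac{\log(1/(4\delta))}{\log(4e/|E|)} .$$

Cauchy's estimate and (8) force $1.0005^\vartheta2^{1-\vartheta}\ge1.001$. So $\vartheta\le\vartheta_0$ for an absolute constant $\vartheta_0<1$. That is,

$$|E|\le4e(4\delta)^{1/\vartheta_0}.$$

This bound depends on neither $n$ nor $r$. Letting $n\to\infty$, it also holds for the set $E_r$ of those $\epsilon\in[-\delta,\delta]$ for which the Taylor series of $L(\epsilon,\cdot)$ at $r$ has radius at least $r$.

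A Borel sum is holomorphic on a region $\mathrm{Re}(1/\eta)>C$, which contains the disc $|\eta-r|<r$ for all small $r$. So every good $\epsilon\in[-\delta,\delta]$ lies in $\liminf_mE_{1/m}$. Fatou's lemma completes the proof. □

### B.7 Future topics

Theorem 2 uses its Gaussian coordinate only to turn functions of $\eta$ into functions of the weights.

**Question 1.** *Is there an invisible test loss on a landscape that satisfies Assumption A?*

In one-dimensional MEAN ESTIMATION with symmetric noise, there is none. The series determines the even Taylor coefficients of $s$ one at a time, and the odd part of $s$ has mean zero.

**Question 2.** *Can two analytic, strongly convex landscapes have the same series for their own losses $l$, yet different values of $\langle l\rangle_\eta$?*
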